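# STATIONARY POINTS OF NON-NEGATIVE MATRIX FACTORIZATION ARE HARD TO FIND, EVEN FOR NOISY DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms for Non-negative Matrix Factorization (NMF) come with two kinds of guarantee: an exact stationary point in the limit, or a small gradient in polynomial time. One might hope that for noisy data a small gradient places the factors near an exact stationary point. We prove that it does not. a) *Smoothed hardness*: approximating the factors of any stationary point at least as good as a given starting point, to inverse-polynomial accuracy, is PLS-hard. This holds even when every entry of the data carries independent noise of constant variance, and even when the algorithm may choose a small perturbation itself. b) *Iteration bounds*: on such data, every alternating descent method can need exponentially many steps. c) *Fixed rank*: when the inner dimension is constant and the starting point is accurate, an exact stationary point for nearby data can be computed in polynomial time. The proof hides a computation in the change of basis between the two factors, where exact zeros shield it from the noise.

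## 1 INTRODUCTION

For an $n\times m$ matrix $V$ and an inner dimension $r$, NMF is the problem

$$\min_{W\in\mathbb R_+^{n\times r},\,H\in\mathbb R_+^{r\times m}}F_V(W,H):=\|V-WH\|_F^2.\tag{NMF}$$

Global minimization is NP-hard (Vavasis, 2009), already for $r=2$ (Vandaele, 2026). Convergence theory therefore aims at first-order stationary points (FOSPs), as in Lin (2007), or second-order ones (SOSPs), as in Panageas et al. (2020).

Our starting point is Anonymous (2027). By adding a simplex constraint, that paper obtains exact SOSPs as limits of multiplicative weights, and approximate SOSPs in polynomial time through the algorithm of Lu et al. (2020). Neither guarantee says when $W$ and $H$ come close to the factors of an actual stationary point. This matters because the factors are what users of NMF interpret.

### 1.1 Our Main Result: Noise in the Data Does Not Help

Worst-case instances of local search are often fragile. After a small random perturbation (Spielman & Teng, 2004), exact local optima are found in polynomial time for $k$-means (Arthur et al., 2011) and for max-cut on complete graphs (Angel et al., 2017). So we ask:

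*If the data are noisy, can the factors of a good stationary point of NMF be approximated in polynomial time?*

**Known hardness results do not answer this.** Stationary points of general smooth functions are hard to compute (Fearnley et al., 2022; Hollender & Zampetakis, 2023; Kontogiannis et al., 2026). Those reductions use exponentially small tolerances and unperturbed inputs. Appendix A.1 gives a fuller comparison.

**Results (Informal).**

- (Smoothed hardness) The answer is no, unless every problem in the class PLS of polynomial local search has a randomized polynomial-time algorithm. See Theorem 1.
- (Iteration bounds) Unconditionally, the updates of Lee & Seung (2001), alternating least squares and all other alternating descent methods can need exponentially many steps on noisy data. See Theorem 2.
- (Fixed rank) If the algorithm may perturb the data, our kind of instance is hard only when $r$ grows. See Theorem 3.

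## 2 Main Idea: Hide the Computation in a Change of Basis

Put $P=(WH-V)H^\top$ and $Q=W^\top(WH-V)$. A non-negative pair $(W,H)$ is a **FOSP** if $P,Q\ge0$, $P$ vanishes wherever $W>0$, and $Q$ vanishes wherever $H>0$. Every pair satisfies

$$W^\top P=QH^\top,\tag{1}$$

which expresses the invariance of the loss under $(W,H)\mapsto(WK,K^{-1}H)$.

Non-negativity of $WK$ and $K^{-1}H$ constrains $K$, and (1) says that the forces exerted by these constraints cancel. No noise term appears in (1). Noise changes the positive entries of $W$ and $H$ slightly, but an entry with a positive multiplier stays exactly zero. We use such zeros to keep exponentially weak forces apart from strong ones.

**The noise model.** Let $V_0^{[M]}$ be obtained by replacing each entry of $V_0$ with a constant $M\times M$ block.

**Definition 2.1.** A matrix $V=V_0^{[M]}+\Xi$ is an *$(M,\rho)$-sample* of $V_0$ if $\|\Xi\|_{\rm op}\le\rho M$ and, within each block, every row and column of $\Xi$ has mean in $[-\rho,\rho]$ and mean square at most $2$.

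For $M=1$, every $V$ with $\|V-V_0\|_F\le\rho\le1$ is a sample. Now let $M$ be a large polynomial in $nm/\rho$, and let $\Xi$ have independent centered entries, either bounded by $1$ or Gaussian of variance at most $1$. Then $V$ is a sample with probability at least $0.9$. This follows from the Hoeffding and Bernstein inequalities and the bound $\|\Xi\|_{\rm op}=O(\sqrt{M(n+m)})$ (Vershynin, 2018, Theorem 4.4.5).

We reduce from the PLS-complete problem LOCALOPT (Johnson et al., 1988; Fearnley et al., 2022). Its input is a Boolean circuit with $N$ wires and fan-in at most two, computing a successor $S(u)$ and an integer cost $\phi(u)$. A solution is any $u$ with $\phi(S(u))\ge\phi(u)$.

Write $\widehat W$ for $W$ with its columns scaled to unit length. Given $\tau$, call a non-negative pair **good** if $F_V(W,H)\le\min F_V+\tau^2M^2$.

**Theorem 1.** *Fix $c_0>0$. From an instance of LOCALOPT one can compute in polynomial time an integer $r$, a matrix $V_0\in(0,1]^{n\times m}$, numbers $\tau,\rho\ge N^{-O(1)}$ and a non-negative pair $(W^\circ,H^\circ)$, such that the following holds for every $M\ge1$ and every $(M,\rho)$-sample $V$ of $V_0$.*

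- ***(Part I)*** *The pair $(W^\circ,H^\circ)$, with rows of $W^\circ$ and columns of $H^\circ$ repeated $M$ times, is good. If $M=1$, then $V$ is positive and $F_V(W^\circ,H^\circ)\le(nm)^{-c_0}\tau^2$.*
- ***(Part II)*** *Let $(W,H)$ be any good FOSP for $V$. From any matrix within Frobenius distance $\rho$ of $\widehat W$, a solution of the LOCALOPT instance can be computed in polynomial time.*

**Remark 1.** SOSPs and local minima are FOSPs, so Part II covers them. It also covers the simplex formulation. Anonymous (2027, Lemma 4.5) shows that, for $n\times m$ data, every SOSP under the constraint $\sum W_{ik}+\sum H_{kj}=C$ is a FOSP of (NMF) once $C>2r(nm)^{1/4}\|V\|_F^{1/2}$.

**Remark 2 (Scope).** Some quality requirement is necessary, since $(0,0)$ is always a FOSP. For $M=1$, ours admits every FOSP whose loss is within a factor $(nm)^{c_0}$ of the optimum. The hardness concerns the factors: on these instances the product $WH$ is easy to approximate.

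**Consequences.** Consider this task: given $V$, a starting pair and $\epsilon$, approximate $\widehat W$ within $\epsilon$ for some FOSP whose loss is at most that of the starting pair.

**Corollary 2.2.** *Unless all of PLS can be solved in randomized polynomial time, no algorithm performs this task with probability $1/2$ in time polynomial in the input size and $1/\epsilon$. This holds in each of the following models, where $\bar V$ is an arbitrary matrix with entries in $(0,1]$.*

1. *$V$ is $\bar V$ plus independent Gaussian noise of any fixed variance at most $1$.*
2. *$V$ is a $0/1$ matrix with independent entries and mean $\bar V$.*
3. *The algorithm chooses $V$ subject to $\|V-\bar V\|_F\le\epsilon$.*

## 3 Motivating Example: A Lever Under Three Kinds of Noise

Consider the linear program

$$\min z_1\quad\text{subject to}\quad z_i\ge z_{i+1}/2\ \ (i<d),\qquad 0\le z_d\le1.$$

The $i$-th constraint has multiplier $2^{1-i}$, so $z_d$ feels a force of only $2^{1-d}$. The point $z_i=2^{i-d}$ is stationary up to an exponentially small error, yet it is far from the solution $0$. We compare three perturbations of size $\epsilon$.

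- **Noise in the objective** adds a force of order $\epsilon$ on $z_d$, which swamps the lever.
- **Noise in all constraint coefficients** does the same, because $z_d$ now enters the first constraint.
- **Noise in the non-zero coefficients only** multiplies the force by $(1\pm O(\epsilon))^d$. The lever survives.

Our proof turns dense noise in $V$ into noise of the third kind on the constraints for $K$.

## 4 Building the Landscape: Proof of Theorem 1

**Notation.** We assume $N$ is large. For small parameters, $a\gg b$ means that $b$ is a sufficiently high fixed power of $a$. We use

$$1/N\gg\kappa\gg\gamma\gg\tau\gg\pi\gg\omega\gg\rho,\qquad\varepsilon:=\sqrt\tau .$$

The notation $O^*(\cdot)$ hides a power of $N$ that does not depend on these parameters. $J$ is the all-ones matrix. We leave $V_0$ unnormalized, since dividing by its largest entry changes all thresholds only by $O^*(1)$ factors.

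### 4.1 A Quadratic System That Tolerates Relative Errors

A *quadratic system* has variables $z_1,\dots,z_d$ and constraints $g=\ell\ell'+\ell''\le0$, with $\ell,\ell',\ell''$ affine. The objective is to minimize $z_1$. Write $g\sim i$ if $z_i$ appears in one of the three forms.

**Definition 4.1.** Fix $\eta>0$. A point $z$ is *$\eta$-feasible* if $g(z)\le\eta$ for all $g$. It is *$\zeta$-balanced*, with multipliers $\lambda_g,\lambda_0\ge0$, if moreover $\lambda_g>0$ implies $g(z)\ge-\eta$, and for all $i$

$$\Big|\lambda_0\mathbf 1_{i=1}+\sum_g\lambda_g\,\partial_ig(z)\Big|\le\eta\Big(\lambda_0\mathbf 1_{i=1}+\sum_{g\sim i}\lambda_g\Big)+\zeta.\tag{2}$$

**Proposition 4.2.** *From an instance of LOCALOPT one can build in polynomial time a quadratic system with coefficients of size $N^{O(1)}$, and numbers $L,1/\eta\le N^{O(1)}$, such that:*

*(a) An exactly feasible point $z^\circ$ is known, and $\eta$-feasible points have $\|z\|_\infty\le L$.*

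*(b) If $z$ is $\zeta$-balanced, then $\sum_g\lambda_g\le L(\lambda_0+\zeta)$.*

*(c) If $z$ is $0$-balanced with $\lambda_0>0$, then a solution $u$ is obtained by rounding coordinates of any point within $\ell_\infty$-distance $1/4$ of $z$.*

*(d) Each $\eta$-feasible $z$ has a state $u(z)$, and $u(z^\circ)$ can be prescribed. If $\|z-z'\|_\infty\le\eta$, the two states are equal or one is the successor of the other. In (c), $u(z)\in\{u,S(u)\}$.*

The proof is in Appendix A.2.

### 4.2 From Quadratic Constraints to a Change of Basis

Let $\prec$ be a partial order on $[r]$ with no chain of four elements, and let $Y$ be supported on the pairs $k\prec l$. Then $K=I+\gamma Y$ has inverse $I-\gamma(Y-\gamma Y^2)$. A *basis system* has constraints of two types:

$$\text{lower, at }l:\ \ w_0+\sum_{k\prec l}w_kY_{kl}\ge0,\qquad\quad\text{upper, at }k:\ \ h_0-\sum_{l\succ k}(Y-\gamma Y^2)_{kl}\,h_l\ge0.$$

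All coefficients are $O^*(1)$. Each $w_k$ with $k\prec l$ is at least $1$, except that it may be $0$ when $k$ is minimal. Each $h_l$ with $l\succ k$ is at least $1$, except that it may be $0$ when $l$ is maximal.

A constraint *touches* the pair $(k,l)$ if the corresponding coefficient is non-zero. Its *leverage* there is $(w^\top K)_k$ or $(K^{-1}h)_l$, where $w,h\in\mathbb R^r$ are extended by zeros. One pair $(o,*)$ is distinguished, and $o$ is the only element below $*$.

**Definition 4.3.** $Y$ is *admissible* if all $|\gamma Y_{kl}|\le1/2$ and all constraints hold up to $\varepsilon$. It is a *$\zeta$-equilibrium* if moreover there are $\lambda_0\ge0$ and multipliers $\mu\ge0$, supported on constraints with slack at most $\varepsilon$, such that at every pair

$$\Big|\lambda_0\mathbf 1_{(k,l)=(o,*)}+\sum_{\rm lower}\mu\cdot\text{leverage}-\sum_{\rm upper}\mu\cdot\text{leverage}\Big|\le\varepsilon\sum\mu+\zeta.\tag{3}$$

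All three sums run over the constraints touching that pair.

**Lemma 4.4.** *One can build in polynomial time a basis system, with a list $z(Y)$ of entries of $Y$, such that:*

*(a) An exactly feasible $Y^\circ$ with $z(Y^\circ)=z^\circ$ is known. Admissible $Y$ are $O^*(1)$ and have $\eta$-feasible $z(Y)$.*

*(b) In a $\zeta$-equilibrium, every $\mu$ is $O^*((\lambda_0+\zeta)/\gamma)$.*

*(c) In a $0$-equilibrium, $z(Y)$ is $0$-balanced with the same $\lambda_0$.*

The proof is in Appendix A.3. We add three isolated elements to the order.

### 4.3 The Matrix $V_0$

Let $W_0$ have three kinds of rows.

- For each lower constraint at $l$, a row with $w_k$ at each $k\prec l$, with $\gamma w_0$ at $l$, and with $1$ elsewhere. Position $l$ is its *test entry*.
- For each $(k,l)$ with $k\not\preceq l$, the *anchor* row $e_k+\sum_{k'\not\preceq l}e_{k'}$.
- The rows of $G=I+\kappa J$.

The columns of $H_0$ mirror these. An upper constraint at $k$ gives a column with $h_l$ at each $l\succ k$, test entry $\gamma h_0$ at $k$, and $1$ elsewhere. Each $k\not\preceq l$ gives the anchor $e_l+\sum_{l':\,k\not\preceq l'}e_{l'}$. Finally come the columns of $G$.

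Call the zero positions of $W_0$ and $H_0$, other than test entries, **protected**. They are downward closed in each row of $W_0$ and upward closed in each column of $H_0$. Hence, in $W_0K$ and $K^{-1}H_0$:

- protected entries are $0$;
- each test entry is $\gamma$ times the slack of its constraint;
- all other entries are at least $\kappa/2$, provided $Y=O^*(1)$.

**Claim 4.5.** *There are $P_0,Q_0=O^*(1)$, at least $1$ on protected entries and $0$ elsewhere, with $W_0^\top P_0=Q_0H_0^\top$.*

*Proof.* By closedness, both sides vanish at $(k,l)$ whenever $k\preceq l$. Set $P_0=1$ on protected entries, except at position $l$ of the anchor row $(k,l)$, where we put an unknown $x_k$. On $\{k:k\not\preceq l\}$, column $l$ of $W_0^\top P_0$ is then $(I+J)x+b$ with $b=O^*(1)$. Make it equal to $\Gamma\mathbf 1$. This gives $x_k\ge\Gamma/(r+1)-\|b\|\ge1$ for a large enough $\Gamma=O^*(1)$. Construct $Q_0$ in the same way with the same $\Gamma$. □

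Suppose $U$ has full column rank, $Z$ has full row rank and $U^\top P=QZ^\top$. Direct multiplication shows that

$$R=P(Z^+)^\top+(U^+)^\top\big(Q-U^\top P(Z^+)^\top\big)\quad\text{satisfies}\quad RZ^\top=P,\ \ U^\top R=Q.\tag{4}$$

So there is $R_0=O^*(\pi)$ with $R_0H_0^\top=-\pi P_0$ and $W_0^\top R_0=-\pi Q_0$. Let $v_*=-\kappa$ and $v_k=1$ for $k\ne*$. Define

$$X_0=W_0H_0,\qquad V_0=\begin{pmatrix}X_0+R_0\\ \omega\,v^\top H_0\end{pmatrix}.$$

The term $R_0$ will hold the protected entries at zero. The last row will supply $\lambda_0$.

Outside $G$, each row of $W_0$ and column of $H_0$ is at least $1$ on two of the three isolated elements. Their negative entries are $O^*(\gamma)$. It follows that $X_0$ and $v^\top H_0$ are entrywise at least $\kappa/2$, so $V_0\ge\omega\kappa/2$ entrywise.

Let $K^\circ=I+\gamma Y^\circ$. Take $H^\circ=(K^\circ)^{-1}H_0$, and let $W^\circ$ be $W_0K^\circ$ with a zero row appended.

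### 4.4 Good Factorizations Are Changes of Basis

From now on, rows and columns are repeated $M$ times, and every sum over row or column indices is divided by $M$. The identities above remain true, and $\|\Xi\|_{\rm op}=O^*(\rho)$.

Put $\Delta=\|WH-V_0\|_F$. Since $WH-V_0$ has rank $O^*(1)$,

$$F_V(W,H)=\|\Xi\|_F^2+\Delta^2+O^*(\rho\Delta).\tag{5}$$

The pair $(W^\circ,H^\circ)$ has $\Delta=O^*(\pi)$, so good pairs have $\Delta\le2\tau$. Let $W'$ be $W$ without the copies of the last row, and put

$$X=W'H,\qquad D=\|X-X_0\|_F\le3\tau.$$

**Lemma 4.6.** *Let $(W,H)$ be good. After permuting and rescaling its $r$ components, there is an admissible $Y$ such that*

$$E:=W'-W_0K\quad\text{and}\quad E':=H-K^{-1}H_0\quad\text{have norm }O^*(D).$$

*Moreover, $Y$ can be computed up to $O^*(\tau/\gamma)$ from a $\rho$-approximation of $\widehat W$, and also from $H$ alone.*

*Proof.* Let $A$ and $B$ be the $r\times r$ parts of $W$ and $H$ corresponding to $G$, averaged over copies. Then $AB=I+O^*(\kappa)$.

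For each $i$, pick $k$ with $A_{ik}B_{ki}\ge1/(2r)$. If $i\ne j$ picked the same $k$, then $(AB)_{ij}(AB)_{ji}\ge1/(4r^2)$, which is false. So we may assume $k=i$ and $A_{ii}=1$. Non-negativity now gives $A,B=I+O^*(\kappa)$.

Let $\tilde K=GB^{-1}$. From $W'B=W_0G+O^*(D)$ and $AH=GH_0+O^*(D)$ we get

$$W'=W_0\tilde K+O^*(D),\qquad H=\tilde K^{-1}H_0+O^*(D).$$

Rescale so that $\tilde K$ has unit diagonal. Write $\tilde K=K+Z$, with $K=I+\gamma Y$ and $Z$ supported on the pairs $k\not\preceq l$. Both $\gamma Y$ and $Z$ are $O^*(\kappa)$, so $\tilde K^{-1}=K^{-1}-Z+O^*(\kappa\|Z\|)$.

Since $W,H\ge0$, the protected entries of $W_0Z$ and $-ZH_0$ are at least $-O^*(D+\kappa\|Z\|)$. By Claim 4.5,

$$\langle P_0,W_0Z\rangle+\langle Q_0,-ZH_0\rangle=0,$$

so these entries are also at most $O^*(D+\kappa\|Z\|)$. Through the anchor rows, they include $I+J$ applied to the free part of each column of $Z$. Hence $\|Z\|=O^*(D+\kappa\|Z\|)$, that is, $Z=O^*(D)$. This bounds $E$ and $E'$.

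The test entries show that each constraint holds up to $O^*(D/\gamma)\le\varepsilon$. Finally, $G^{-1}A$ and $GB^{-1}$ both equal $K+O^*(\tau)$ up to the order and scale of their columns. The largest entry of each column determines both. □

### 4.5 At a FOSP the Protected Entries Are Exactly Zero

**Lemma 4.7.** *If $(W,H)$ is a good FOSP, then $Y$ is a $0$-equilibrium with $\lambda_0>0$.*

*Proof.* **Step 1: copies agree.** Row $W_i$ minimizes $\|V_i-wH\|$ over $w\ge0$. As $HH^\top\succeq I/4$, it is a $4$-Lipschitz function of $V_iH^\top$. By Definition 2.1,

$$\Xi_iH^\top=\Xi_i(K^{-1}H_0)^\top+\Xi_iE'^\top=O^*(\rho+D).$$

So copies of a row of $W$ differ by $O^*(D+\rho)$. The same argument then applies to columns of $H$. Thus *every entry* of $E$ and $E'$ is $O^*(D+\rho)$.

Consequently, outside the copies of the last row, $P$ and $Q$ are supported on protected and test entries. On the copies of the last row, $VH^\top$ has norm $O^*(\omega)$, and hence so do $W$ and $P$. Also $\|V-WH\|_{\rm op}\le3\tau$, so $P$ and $Q$ have norm $O^*(\tau)$.

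**Step 2: an approximate equilibrium.** For each constraint, let $\mu$ be the average of $P$ or $Q$ over the copies of its test entry. If $\mu>0$, one copy of that entry is zero, so the slack is at most $\varepsilon$.

Read (1) at a pair $k\prec l$:

$$\sum_iW_{ik}P_{il}=\sum_jQ_{kj}H_{lj}.\tag{6}$$

A constraint touching the pair contributes $\mu\,(\text{leverage}+O^*(\tau))$. The last row contributes $O^*(\omega^2)$. Every other non-zero term has a protected entry of $W$ or $H$ as a factor, by closedness. Those terms total $O^*(\tau D)$.

So $Y$ is an $O^*(\tau D+\omega^2)$-equilibrium with $\lambda_0=0$. By Lemma 4.4(b), every $\mu$ is $O^*((\tau D+\omega^2)/\gamma)$.

**Step 3: $D$ is tiny.** Let $R'$ and $\Xi'$ be $V-WH$ and $\Xi$ without the copies of the last row. Then $X-X_0=R_0+\Xi'-R'$. We bound the inner product of $X-X_0$ with each term.

First write $X-X_0=EH+W'E'-EE'$. On protected entries $E=W$ and $E'=H$, so complementarity removes them from $\langle P,E\rangle$ and $\langle Q,E'\rangle$. Only test entries remain. Using $W'^\top R'=-Q+O^*(\omega^2)$, we obtain

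$$|\langle R',X-X_0\rangle|=O^*\big((D+\rho)(\tau D+\omega^2)/\gamma\big).$$

Next write $X-X_0=EK^{-1}H_0+W_0KE'+EE'$. By closedness, $P_0K^{-\top}$ and $K^\top Q_0$ are supported on protected entries, where they are at least $1/2$. There $E,E'\ge0$. Therefore

$$\langle R_0,X-X_0\rangle=-\pi\langle P_0K^{-\top},E\rangle-\pi\langle K^\top Q_0,E'\rangle+\langle R_0,EE'\rangle\le O^*(\pi D^2).$$

Finally, $\langle\Xi',X-X_0\rangle=O^*(\rho D)$. The three bounds together control $D^2$, and they give $D=O^*(\omega^2/\gamma)$.

**Step 4: exact zeros.** By Steps 1 and 3, in every copy and outside the last row,

$$P=\pi P_0K^{-\top}+O^*(\omega),\qquad Q=\pi K^\top Q_0+O^*(\omega)$$

entrywise. So $P$ and $Q$ are positive on all protected entries, and these entries of $W$ and $H$ vanish. The terms of size $O^*(\tau D)$ in (6) are therefore exactly zero.

**Step 5: the last row.** For a copy $i$ of the last row, $W_i$ is the projection onto $\mathbb R_+^r$, in the metric $HH^\top$, of

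$$V_iH^\top(HH^\top)^{-1}=\omega v^\top K+O^*(D+\rho)=\omega\big(v^\top+O^*(\gamma)\big).$$

This vector is within $O^*(\omega\kappa)$ of the orthant, so $W_{ik}>0$ for all $k\ne*$. Its $*$-entry is negative, so $P_i\neq0$. Hence $P_i$ is positive at $*$ and zero elsewhere.

The last row thus contributes a positive amount $\lambda_0$ to (6) at $(o,*)$, and nothing at the other pairs. Now (6) gives (3) with $\zeta=0$. □

## 5 Putting It All Together: Hardness, Slow Convergence and Fixed Rank

*Proof of Theorem 1.* By (5), $\min F_V\ge\|\Xi\|_F^2-O^*(\rho^2)$ and $F_V(W^\circ,H^\circ)\le\|\Xi\|_F^2+O^*(\pi^2)$. For $M=1$ we also have $\|\Xi\|_F=O^*(\rho)$ and $V_0\ge\omega\kappa/2$. This proves Part I.

For Part II, Lemmas 4.7 and 4.4(c) show that $z(Y)$ is $0$-balanced with $\lambda_0>0$. Lemma 4.6 lets us compute it within $1/4$, and Proposition 4.2(c) gives a solution. □

For Corollary 2.2, take $\epsilon=\rho$ and $\bar V=V_0^{[M]}$, with $M$ a large polynomial in the first two models and $M=1$ in the third. The algorithm solves LOCALOPT with probability at least $0.4$. Solutions can be checked, so we repeat until it succeeds.

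**Theorem 2.** *For every $p$ there is an instance as in Theorem 1, of size polynomial in $p$, with the following property for every sample $V$. Start from any good pair whose $\widehat W$ is within $\rho$ of $\widehat W^\circ$. In each step change only one factor, keeping it non-negative and not increasing the loss. Then at least $2^p-3$ steps are needed to bring $\widehat W$ within $\rho$ of that of a good FOSP.*

*Proof.* Use $p$-bit integers with $\phi(u)=u$, $S(u)=\max(u-1,0)$ and $u(z^\circ)=2^p-1$. The only solution is $0$, so every good FOSP has state $0$.

All iterates are good, and consecutive iterates share a factor. By Lemma 4.6 their points $z(Y)$ differ by $O^*(\tau/\gamma)\le\eta$. By Proposition 4.2(d) their states differ by at most one. The same holds for two good pairs whose normalized left factors are $\rho$-close, which accounts for the two ends. □

The instances with $M=1$ have $\sigma_r(V_0)\ge1/2$ before scaling, and their starting error is far smaller. In that regime, the third model of Corollary 2.2 becomes easy when $r$ is fixed.

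**Theorem 3.** *Fix $r$. Let $\|V\|_F\le1$, $\sigma=\sigma_r(V)>0$, and let a non-negative pair satisfy $\|V-W^\circ H^\circ\|_F\le\sigma/2$. In time polynomial in the input length, $1/\sigma$ and $1/\epsilon$, one can compute a real matrix $V'$ with $\|V'-V\|_F\le\epsilon$ and an exact FOSP $(W,H)$ for $V'$ with $F_V(W,H)\le F_V(W^\circ,H^\circ)$. The output has algebraic entries.*

Here both losses are measured against $V$. With $r$ unbounded and $\epsilon=\rho$, such an output is a good FOSP for $V'$, so the same problem is PLS-hard by Theorem 1. The proof of Theorem 3 is in Appendix A.4.

## Conclusion

Approximate stationarity of NMF can be reached in polynomial time, but noise in the data does not turn it into closeness to a stationary point. The obstacle lies in the changes of basis that leave $WH$ fixed. Two questions remain open here: whether smoothed hardness holds for SOSPs with no restriction on the loss, and whether Theorem 3 extends to local minima.

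## A APPENDIX

### A.1 Comparison to Related Work

Vavasis (2009), Shitov (2016) and Vandaele (2026) encode hard problems in exact or globally optimal factorizations. In our instances a nearly optimal factorization is given, and what is hard is making it stationary.

Many PLS-hard combinatorial problems become easy after smoothing (Giannakopoulos et al., 2024). Smoothed hardness is known for Nash equilibria (Chen et al., 2009), but there approximate solutions are already hard, whereas approximate stationarity of NMF is easy.

Several ingredients have precedents.

- Repeating rows and columns to tolerate constant noise follows Boodaghians et al. (2020).
- Alternating between two copies of a circuit is a classical device in PLS reductions (Schäffer & Yannakakis, 1991).
- Fearnley et al. (2024) use KKT multipliers to backpropagate through a circuit, with exponentially small errors.
- Claim 4.5 is a prestress in the sense of Connelly & Whiteley (1996). Krone & Kubjas (2021) connected rigidity theory to NMF.
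- Theorem 3 uses real algebraic geometry in a number of variables depending only on $r$, as Arora et al. (2016) do for exact NMF.

### A.2 Proof of Proposition 4.2

Here $O(\cdot)$ hides absolute constants. Let $1/N\gg\theta\gg\beta\gg\delta\gg\eta$, with $\sqrt\delta$ rational. Put $q=2N+2$ and $T=\lceil(q+2)\log_2(1/\beta)\rceil$. A constraint is *tight* if $g\ge-\eta$ and *loaded* if $\lambda_g>0$. It exerts the force $-\lambda_g\partial_ig$ on $z_i$.

**Primary variables.** Two *registers* $A$ and $B$ each have one variable per wire and a flag, $f_A$ or $f_B$. There is also a *clock* $t$. All these are constrained to $[0,1]$. Two further variables satisfy $s_A,s_B\le2$. A literal is $x$ or $1-x$, and $\Sigma C$ is the sum of the literals of a clause $C$. We impose:

- (C1) $(1-t)s_A\le\theta^3$ and $t\,s_B\le\theta^3$.
- (C2) $x(1-x)\le s_A$ for each $x$ in $A$, and likewise for $B$.
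- (C3) $\Sigma C+s_A\ge1/2$ for each gate clause saying that $A$ evaluates the circuit correctly, and likewise for $B$.
- (C4) $\Sigma C+s_A+s_B\ge1/2$ for the four-literal clauses saying: if $f_A=f_B$, the input of $B$ is the $S$-output of $A$; otherwise the input of $A$ is the $S$-output of $B$.

At an $\eta$-feasible point with $t\le1-\theta$, register $A$ is within $6\theta^2$ of a correct Boolean evaluation, and its constraints (C3) are slack. We call it *locked*. Likewise $B$ is locked if $t\ge\theta$. If both are locked, their rounded values satisfy the clauses of (C4), and those constraints are slack.

Let $u(z)$ be the rounded input of $A$ if $t\le1/2$, and of $B$ otherwise. The statement in (d) about nearby points follows.

**Terms.** Call $[y]=\min(\max(y,0),1)$ a *clip*. Let $\phi_j^A,\phi_j^B$ be the cost bits, most significant first, and let $\alpha_j=j/(10N)$. The *cost term* of level $j$ is

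$$\left[\frac{[\phi^A_j-t]+[\phi^B_j+t-1]-\alpha_j}{1-2\alpha_j}\right].$$

The *push* of a literal $x$ under conditions $x_1,\dots,x_k$, which are literals, is

$$\Big[\tfrac{2-x}{3}+\sum_i\big([3x_i-1]-1\big)\Big].$$

Each register variable has a desired value, determined by at most two predecessors. For a gate it is the gate's value. For an input it is the matching $S$-output of the other register. For $f_B$ it is $f_A$, and for $f_A$ it is $1-f_B$.

For each assignment of the predecessors, include a push of the desired literal. Its conditions are that assignment, together with $1-t$ for variables of $B$, or $t$ for variables of $A$. Pushes on the $i$-th variable of a register, in topological order, have level $N+i$.

At level $q$, push $t$ under each assignment with equal flags, and $1-t$ under each assignment with unequal flags.

**Auxiliary variables.** Each clip gets variables $y_0,\dots,y_T$, with output $y_T$. Let "arg" denote its argument, with inner clips replaced by their outputs. We impose

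$$y_0\ge\text{arg},\qquad 0\le y_0\le\text{cap},\qquad(y_{i-1}-y_i)(1-i\sqrt\delta-y_i)\le\delta^2\quad(1\le i\le T).\tag{7}$$

The cap is $3$ for inner clips and $11$ for outer clips. For each level $j$, with $o_{q+1}=0$, we impose

$$(\text{sum of the outputs of level }j)+\beta o_{j+1}\le o_j\le200.$$

The objective is $z_1=o_1$.

Write $a,a'$ for the two factors in (7). At an $\eta$-feasible point, $y_i$ lies within $2\delta$ of the interval between $y_{i-1}$ and $1-i\sqrt\delta$. Inner outputs are thus at most $4$ and outer outputs at most $12$. Each level has at most eight terms. So the cap of a $y_0$ or an $o_j$ is never tight together with one of its lower bounds.

If the quadratic constraint in (7) is tight, then $a$ and $a'$ have the same sign and absolute value $\Omega(\delta^2)$. Its derivatives in $y_i$ and $y_{i-1}$ are $-(a+a')$ and $a'$.

Exchanging the registers, replacing $t$ by $1-t$ and negating one flag preserves the system. **We therefore assume $t\le1/2$**, so $A$ is locked.

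**Proof of (a).** Boundedness follows from the above. For $z^\circ$, let $A$ be the evaluation of the prescribed input, and set $B=0$, $t=s_A=0$, $s_B=1$. Set every $y_i=\max(\text{arg},0)$, and make each $o_j$ as small as allowed.

**Proof of (b).** We give velocities, polynomially bounded independently of $\eta$, along which every tight constraint decreases at rate at least $\delta$. Multiplying (2) by these velocities and summing over $i$ then proves (b).

Register variables at a bound move inward at speed $1$. Other variables of a locked register move toward the nearest Boolean value at speed $1$.

For a locked register, give $s$ velocity $2$ if its constraint (C1) is slack. Otherwise give it velocity $-1/2$. In that case $s\ge\theta^3/2$, so variables with (C2) tight are not at a bound, and (C2) decreases.

If $t\ge\theta$, leave $t$ fixed. If $t<\theta$, give $s_B$ velocity $10$ when $s_B<1$. When $s_B\ge1$, all constraints (C2)–(C4) containing it are slack, and we give it velocity $-1$. Give $t$ velocity $-30/\theta$ if $ts_B\le\theta^3$ is tight, and $1$ otherwise. In the tight case $t\ge\theta^3/3$ and $s_B\ge\theta^2/2$. So $ts_B$ changes at rate at most $10\theta-15\theta$, while the rate of $(1-t)s_A$ is affected by only $O(\theta^2)$.

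Treat the auxiliary variables in order of evaluation. If the cap of a $y_0$ or $o_j$ is tight, lower it at speed $1$. Otherwise raise it faster than its lower bounds, by $1$. Move $y_i$ in the direction of the sign of $a+a'$, with speed exceeding that of $y_{i-1}$ by $1$. This works because $|a+a'|\ge\max(|a'|,\delta)$ when the constraint is tight.

**Proof of (c).** Scale so that $\lambda_0=\beta$. Evaluate all clips exactly at the primary variables. Call a clip *live* if its argument is in $[\theta^3,1-\theta^3]$, and *flat* if it is outside $[-\theta^3,1+\theta^3]$.

**Claim A.1.** *Each clip has a slope in $[0,2]$, at least $1/2$ if it is live and at most $2^{-T}$ if it is flat, with the following property. Through each occurrence of a primary variable, a term of level $j$ exerts $-\beta^j$ times the chain-rule derivative formed with these slopes.*

*Proof.* Apply (2) to the auxiliary variables in reverse order of evaluation. The relative errors multiply to $1+o(1)$. Each variable is pushed only downward by the constraint that uses it, so no cap is loaded. The lower bound on $o_j$ has multiplier about $\beta^j$.

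If the output of a clip feels no force, none of its constraints is loaded, and its slope can be chosen as required. Otherwise all its quadratic constraints are loaded, with $a,a'>0$. Each passes on the fraction $a'/(a+a')$ of the force, and

$$\min(y_{i-1},1-i\sqrt\delta)-2\delta\le y_i\le\min(y_{i-1},1-i\sqrt\delta).$$

Note that $\min(a,a')\le2\delta$. If $y_0\ge1$, then $a-a'\ge\sqrt\delta/2$ at every stage, so every fraction is $O(\sqrt\delta)$. If $y_0\le1-(T+1)\sqrt\delta$, then $a'-a\ge\sqrt\delta$, so every fraction is $1-O(\sqrt\delta)$.

The force arriving at $y_0$ makes $y_0=\max(\text{arg},0)+O(\eta)$. All of it is passed to the argument if $\text{arg}>2\eta$, and none if $\text{arg}<-2\eta$. This settles inner clips.

For an outer clip, arg is at least its exact value minus $O(T\sqrt\delta)$. If $y_0\ge\text{arg}$ is loaded, then the inner clips feel a force, and arg is within $O(T\sqrt\delta)$ of its exact val�ue. As $T\sqrt\delta=o(\theta^3)$, the claim follows. □

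Forces through flat clips total at most $\beta^{q+1}$, and we call them *negligible*.

Let $\Lambda_A$ and $\Lambda_B$ be the total multipliers of the constraints (C2)–(C4) containing $s_A$ and $s_B$ respectively. Those constraints are slack when $s\ge1$. So balance at $s_B$ shows that (C1) for $B$ is loaded exactly when $\Lambda_B>0$, and likewise for $A$. Up to factors $1+o(1)$, (C1) pushes $t$

$$\text{down with force }\Lambda_B\theta^3/t^2,\qquad\text{and up with force }\Lambda_A\theta^3/(1-t)^2\le4\theta^3\Lambda_A.\tag{8}$$

If (C2) is loaded for $x$, then $s\ge\theta^3/2$, so $x$ is not at a bound. In a locked register, that multiplier is therefore at most twice the total of the other forces pushing $x$ toward $1/2$.

*Case 1: $t\le\theta$.* All cost terms and all pushes on $A$ are flat, and other terms read $A$ through flat clips. Only (C4) can press $A$ against (C2), so $\Lambda_A=O(N)(\Lambda_B+\beta^{q+1})$. If $\Lambda_B>0$, then $t$ is not at a bound, and balance at $t$ with (8) gives $\Lambda_B=O(\beta^q/\theta)$.

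Take the variables of $B$ in topological order. Suppose the predecessors of a variable of level $j$ are nearly Boolean. Then exactly one of its pushes is live, with force at least $\beta^j/6$, and the others are flat. Apart from its bounds, all remaining forces on it total $O(N\beta^{j+1}/\theta)$. So it lies within $\eta$ of its desired value.

By induction this holds for all of $B$. Then the flags are equal and $\Lambda_B=0$. A push of level $q$ drives $t$ up with force at least $\beta^q/6$, and only negligible forces oppose it. So Case 1 is impossible.

*Case 2: $\theta<t\le1/2$.* Both registers are locked. Call $A$ the *source* if the rounded flags are equal, and $B$ otherwise. The other register is the *target*. If the source has input $u$, the target has input $S(u)$. We show that $u$ is a solution, which proves (c) and completes (d).

Suppose $\phi(S(u))<\phi(u)$, and let $j$ be the first differing cost bit. It is $1$ in the source and $0$ in the target. Let *forward* mean increasing $t$ if the source is $A$, and decreasing $t$ otherwise. For every $i$,

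$$[\phi_i^A-t]+[\phi_i^B+t-1]=(1-t)\phi_i^A+t\phi_i^B+O(\theta^2).$$

So cost terms with equal bits are flat, including all those of level $i<j$. In the term of level $j$, the source's inner clip is live and the target's is flat. This term pushes $t$ forward with some force $f\ge0$, and acts on the source's bit with force $O(f)$.

If $t\ge\alpha_j+\theta$, its outer clip is live, so $f\ge\beta^j/4$. All other terms exert $O(N\beta^{j+1})=o(f)$ in total. Hence $\Lambda_A+\Lambda_B=O(f)$, and by (8) the constraints exert only $O(\theta f)$ on $t$. So $t$ is not balanced.

If $t<\alpha_j+\theta$, all other cost terms are flat. So are the pushes on $A$ and the inner clips of every push. The target is not pressed against (C2): either it is $A$, whose pushes are flat, or it is $B$, whose live pushes point toward its current Boolean values. Its $\Lambda$ is therefore $O(N\beta^{q+1})$.

By (8), the source's constraint (C1) pushes $t$ forward. So does a live push of level $q$, with force at least $\beta^q/6$. Again $t$ is not balanced, a contradiction. □

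### A.3 Proof of Lemma 4.4

The order is the transitive closure of the relations introduced below.

**Variables.** For each $z_i$, take elements $i^+,i^-\prec i^0$. Write $u_\sigma=Y_{\sigma i^0}$ for $\sigma\in\{i^+,i^-\}$. Impose the lower constraint $u_{i^+}+u_{i^-}\ge0$, and define $z_i(Y)=u_{i^+}$. Thus $u_\sigma\ge\sigma(z)$, where $i^\pm(z):=\pm z_i$.

For the objective, put $o=1^+\prec*$ and impose the upper constraint $Y_{o*}+u_o\le0$.

**Affine forms.** By adding $z_i-z_i$, write any affine form as $\ell=\ell(0)+\sum_\sigma w_\sigma\sigma(z)$. Here $\sigma$ runs over both signs of the variables of $\ell$, and all $w_\sigma\ge1$.

To *feed $\ell$ into* an element $x$, take new elements $e,f$ with $\sigma\prec f$, $e\prec f$ and $e\prec x$, and impose

$$Y_{\sigma f}+u_\sigma\le0,\qquad Y_{ef}+\sum_\sigma w_\sigma Y_{\sigma f}\ge\ell(0),\qquad Y_{ex}+Y_{ef}\le0.\tag{9}$$

These imply $Y_{ex}\le-\ell(z)$.

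**Constraints.** For $g=\ell\ell'+\ell''$, take new elements with $a\prec c\prec b$ and $c\prec b'$. Feed $\ell$ into $c$, feed $\ell'$ into $b'$, and feed $\gamma\ell''-\ell-\ell'$ into $b$. Call the three new minimal elements $e,e',e''$. Impose

$$Y_{ac}+Y_{ec}\ge0,\qquad Y_{cb'}+Y_{e'b'}\ge0,\qquad Y_{cb}+Y_{cb'}\le0,\qquad Y_{ab}-\gamma Y_{ac}Y_{cb}+Y_{ac}\le0,\tag{10}$$

$$Y_{ab}+Y_{cb}+Y_{e''b}\ge0.\tag{11}$$

With $p=Y_{ac}$ and $p'=-Y_{cb}$, these give

$$p\ge\ell(z),\qquad p'\ge\ell'(z),\qquad p+p'+\gamma pp'\le(\ell+\ell'-\gamma\ell'')(z).\tag{12}$$

The function $p+p'+\gamma pp'$ has partial derivatives at least $1/2$ when $|\gamma p|,|\gamma p'|\le1/2$. So (12) implies $\gamma g(z)\le0$.

**Safety bounds.** Impose $u_\sigma\le L+1$ and $Y_{o*}\ge-L-1$. The pairs $(a,b')$, $(e,b)$ and $(e,b')$ are not yet touched. For each such pair $(k,l)$, impose

$$Y_{kl}+Y_{cl}\ge-L',\qquad(Y-\gamma Y^2)_{kl}+Y_{kc}\le L',$$

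with $L'=O^*(1)$ large.

The elements $c$ are the only ones that are neither minimal nor maximal. Each has coefficient $1$ in every lower constraint above it and every upper constraint below it. So this is a basis system.

**Proof of (a).** For $Y^\circ$, put $u_\sigma=\sigma(z^\circ)$ and $Y_{o*}=-z^\circ_1$. Make (9) and (10) equalities, and set the remaining entries to zero. Then (11) has slack $-\gamma g(z^\circ)\ge0$.

If $Y$ is admissible, the $u_\sigma$ are bounded, and (12) holds up to $O^*(\varepsilon)$. Hence $g(z)\le O^*(\varepsilon/\gamma)\le\eta$ and $p,p'=O^*(1)$. The inequalities (9)–(11), the objective constraint and the safety bounds then bound every entry on both sides.

**Proof of (b) and (c).** By (a), all leverages are at least $1/2$. If a safety bound on a pair has slack at most $\varepsilon$, every constraint of the opposite type touching that pair has larger slack. So safety multipliers are $O^*(\zeta)$.

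Apart from safety bounds, each pair used in (9)–(11), other than those of the $u_\sigma$, is touched by exactly one lower and one upper constraint. Let $\mu_g$ be the multiplier of (11). Applying (3) pair by pair gives the following multipliers, each up to $O^*(\varepsilon\mu_g+\zeta)$:

- $\mu_g$ for the last constraint in (10);
- $\mu_g(1+\gamma p)$ for the middle two;
- $\mu_g(1+\gamma p')$ for the first.

In (9), the last two constraints inherit the multiplier of the lower constraint touching $(e,x)$. The first has $w_\sigma$ times that multiplier.

If $\mu_g$ exceeds a suitable $O^*(1)$ multiple of $\zeta$, all these multipliers are positive. So are those of $u_{i^+}+u_{i^-}\ge0$ for $g\sim i$. Then (12) holds with equality up to $O^*(\varepsilon)$, and $g(z)\ge-\eta$. Put $\lambda_g=\gamma\mu_g$ in this case, and $\lambda_g=0$ otherwise.

Subtract the instances of (3) for $u_{i^+}$ and $u_{i^-}$. Their common lower constraint cancels. The objective contributes $\lambda_0(1+O(\varepsilon))+O^*(\zeta)$ if $i=1$. Each $g\sim i$ contributes

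$$\mu_g\big[(1+\gamma\ell')\partial_i\ell+(1+\gamma\ell)\partial_i\ell'+\partial_i(\gamma\ell''-\ell-\ell')\big]=\gamma\mu_g\,\partial_ig,$$

up to $O^*(\varepsilon\mu_g+\zeta)$. Since $O^*(\varepsilon/\gamma)\le\eta$, the point $z(Y)$ is $O^*(\zeta)$-balanced. This proves (c), and (b) follows from Proposition 4.2(b). □

### A.4 Proof of Theorem 3

Let $\mathcal G$ be the set of real pairs $(U,Z)$ whose product has a non-negative factorization of inner dimension $r$. It is closed, because such factorizations of a bounded sequence can be rescaled to be bounded. Its full-rank points are exactly the pairs $(WK^{-1},KH)$ with $W,H\ge0$ of full rank and $K$ invertible. We run projected gradient descent on $\mathcal G$.

**One step.** The current product has $r$ singular values in $[\sigma/2,3/2]$. Write it as $UZ$, with rational factors whose singular values lie in $[\sqrt\sigma/2,2]$. Then $\|\nabla F_V(U,Z)\|\le3$.

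Take a rational $\alpha\in[\sqrt\sigma/200,\sqrt\sigma/100]$. Let $(U',Z')=(U,Z)+s$ be a point of $\mathcal G$ nearest to $(U,Z)-\alpha\nabla F_V(U,Z)$. Then $\|s\|\le6\alpha$, so $U'$ and $Z'$ have singular values at least $\sqrt\sigma/4$.

Also $\langle\nabla F_V,s\rangle\le-\|s\|^2/(2\alpha)$, and the Hessian has norm at most $20$ along the step. So the loss drops by at least $\|s\|^2$.

**Computing the projection.** For fixed $K$, the projection splits into $n+m$ non-negative least-squares problems in $r$ variables. Their optimal supports are determined by the signs of polynomially many polynomials in $K$, of degree bounded in terms of $r$.

For each sign pattern, the total squared distance is a rational function of $K$ of bounded degree, since the denominators depend only on the $2^r$ possible supports. With $r^2$ variables, the realizable sign patterns can be listed and an exact minimizer found in polynomial time (Basu et al., 2006, Chapters 13–14).

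**Stopping.** Let $c>0$ be a small constant. While $\|s\|>c\epsilon\sigma$, round the new non-negative factors to polynomially many bits, keeping half the decrease, and repeat. After $O((\epsilon\sigma)^{-2})$ rounds, $\|s\|\le c\epsilon\sigma$.

Write $(U',Z')=(WK^{-1},KH)$ and $(G_U,G_Z)=\nabla F_V(U,Z)+s/\alpha$. Optimality of the projection with respect to $W$ and $H$ says that $G_UK^{-\top}$ and $K^\top G_Z$ are non-negative and vanish on the supports of $W$ and $H$. Optimality with respect to $K$ says that $U'^\top G_U=G_ZZ'^\top$.

By (1), $\nabla F_V(U',Z')$ satisfies the same identity. It differs from $(G_U,G_Z)$ by $O(\|s\|/\alpha)$. Applying (4) to the difference gives $V'$ with

$$\nabla F_{V'}(U',Z')=(G_U,G_Z),\qquad\|V'-V\|_F=O(\|s\|/\sigma)\le\epsilon.$$

By the chain rule, $(W,H)$ is an exact FOSP for $V'$. □
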